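# Approximating Minimum Spanning Tree Interdiction When the Graph Must Stay Connected

Claude

*Autonomous unpublished manuscript*

**Abstract**

An attacker removes edges from a weighted graph, at minimum cost, to raise the weight of a minimum spanning tree to a level $r$. Wei, Walteros, and Mahdavi Pajouh obtained their best computational results for this game with the critical edge set formulation, which in effect forbids the attacker to disconnect the graph. We ask how well the problem defined by that formulation can be approximated. It contains the Steiner $k$-cut and subset feedback edge set problems, and it lacks the supermodularity on which known algorithms for spanning tree interdiction rest. We give a randomized $(2+\epsilon)$-approximation for arbitrary weights and costs, with running time polynomial in the input length and $1/\epsilon$. For polynomially bounded integer costs the ratio is 2. No constant below 2 is possible if the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The method also gives a randomized $(3+\epsilon)$-approximation for maximizing the tree weight over non-disconnecting attacks, for nonnegative weights and any budget.

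**Keywords:** Network Interdiction, Minimum Spanning Tree, Critical Edge Sets, Approximation Algorithms, Dilworth Truncation.

## 1 Introduction and Motivation

In minimum spanning tree interdiction, an *attacker* pays to remove edges from a graph, and a *defender* then builds a minimum spanning tree in what remains. The attacker wants this tree to weigh at least $r$. By convention a disconnected graph has infinite tree weight, so every edge cut is a successful attack. A single cheap bridge therefore settles the game for every $r$, and the answer says nothing about the rest of the network.

Wei et al. (2021) separate the edge cuts from the other attacks. Their *critical edge set formulation* (CES) discards most edge cuts, and its optimum is then compared with a minimum cut. They prove that the minimal solutions of CES are the minimal successful attacks that leave the graph connected. Thus CES, although introduced as a computational device, defines a problem of its own: make the network expensive to span without breaking it.

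We ask what this restriction does to approximability. One has reason to expect it to hurt. In the usual model the tree weight is a supermodular function of the removed edges, and the Lagrangian relaxation is solvable in polynomial time. For CES supermodularity fails, and the Lagrangian relaxation is itself NP-hard. We show that the approximation threshold is nevertheless 2, the same as for its special case minimum $k$-cut, under the complexity assumptions stated above.

### 1.1 Previous Work

Most approximation results concern maximizing the tree weight under a budget. Frederickson and Solis-Oba (1999) obtained a logarithmic ratio. It was improved to 14 by Zenklusen (2015), to 4 by Linhares and Swamy (2017), and to $2+\epsilon$ by Luo et al. (2026), who also prove a matching conditional lower bound. These results concern budgets too small to disconnect the graph. For the minimum-cost version, Ostrovsky et al. (2025) give an $O(\log n)$-approximation, with disconnection counted as success. Exact methods appear in Wei et al. (2021) and Weninger and Fukasawa (2024). We know of no earlier approximation guarantee for CES with general weights.

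Some cases of CES with two distinct weights are classical. Ratio 2 is known for minimum $k$-cut (Saran and Vazirani 1995), Steiner $k$-cut (Chekuri et al. 2006), and subset feedback edge set (Even et al. 2000). The difficulty with many weights is that one removed edge can serve different cuts at many weight thresholds.

We borrow several ideas. The decomposition by weight thresholds goes back to Frederickson and Solis-Oba (1999). Linhares and Swamy (2017) charge each removed edge to two members of a hierarchy of components, and lose one chain of that hierarchy in rounding. Paying for a rounding loss with the slack in a factor-2 Lagrangian bound is in the spirit of Garg (2005), and our periodic resets are a form of shifting (Baker 1994). The double truncation in Section 3 comes from Fujishige (1984) and Frank and Tardos (1988), and its realization by generic hyperplanes from Lovász (1977).

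### 1.2 Our Contributions

1. We give a randomized $(2+\epsilon)$-approximation for CES, and a randomized 2-approximation for polynomially bounded integer costs (Theorem 6). The constant 2 is conditionally optimal (Theorem 1). As a by-product, the ratio $2+\epsilon$ also holds when disconnection is allowed (Corollary 1).

2. We give a randomized $(3+\epsilon)$-approximation for maximizing the tree weight over non-disconnecting attacks, with no assumption relating the budget to the minimum cut (Theorem 7).

3. To replace the intractable Lagrangian relaxation, we introduce *prices* on vertex sets. We prove that they remain symmetric and submodular across all weight thresholds, that they can be computed by random linear algebra, and that the attacks they generate can be interpolated (Theorems 2–4).

Section 2 defines the problem and discusses its complexity. Section 3 introduces prices, Section 4 turns them into attacks, and Section 5 derives the algorithms. Section 6 concludes. The proofs are collected in Appendix A and the notation in Appendix B.

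## 2 Problem Definition

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges, rational weights $\mathbf w\ge\mathbf 0$, and rational costs $\mathbf c>\mathbf 0$. For $S\subseteq E$, let $\mathrm{mst}(S)$ be the weight of a minimum spanning tree of $(V,E\setminus S)$. The minimum and maximum weights of a spanning tree of $G$ are $\underline w_G$ and $\overline w_G$. As in Wei et al. (2021), we assume $\underline w_G<r<\overline w_G$.

We write $\delta(Z)$ for the edges with exactly one end in $Z\subseteq V$, $\kappa(J)$ for the number of components of $(V,J)$, and $x^+=\max\{x,0\}$. Edge sets are regarded as vectors over $GF(2)$.

### 2.1 Connected Attacks

**Definition 1 (Connected attack).** A set $S\subseteq E$ is a *connected attack* if $(V,E\setminus S)$ is connected.

A *critical edge set* is a forest such that every spanning tree containing it weighs less than $r$. CES asks for a cheapest edge set that meets all critical edge sets. By Wei et al. (2021, Theorem 9 of the preprint), a set meets them all if and only if it contains a connected attack $S$ with $\mathrm{mst}(S)\ge r$. The optimal value of CES is therefore

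$$\mathrm{OPT}=\min\{c(S): S\text{ is a connected attack},\ \mathrm{mst}(S)\ge r\}. \tag{1}$$

We first absorb the connectivity constraint into the objective. Let $\omega_1<\dots<\omega_{\ell+1}$ be the distinct weights. For each *level* $i=1,\dots,\ell$, put

$$\Delta_i=\omega_{i+1}-\omega_i,\qquad L_i=\{e:w_e\le\omega_i\},\qquad H_i=E\setminus L_i,$$

and let $L_0=\emptyset$. For any $S\subseteq E$, define

$$\mathcal Y_i(S)=\{\delta(Z)\cap H_i:\ Z\subseteq V,\ \delta(Z)\cap L_i\subseteq S\},\qquad g_i(S)=\dim\mathcal Y_i(S),$$

$$\phi(S)=(n-1)\omega_1+\sum_{i=1}^{\ell}\Delta_i\,g_i(S).$$

**Proposition 1.** *For every $S\subseteq E$,*

$$g_i(S)=\kappa(L_i\setminus S)-\kappa\big(H_i\cup(L_i\setminus S)\big). \tag{2}$$

*If $S$ is a connected attack, then $\phi(S)=\mathrm{mst}(S)$. For any $S$, one can find in polynomial time a connected attack $\bar S\subseteq S$ with $\mathrm{mst}(\bar S)=\phi(S)$.*

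Hence (1) is equivalent to minimizing $c(S)$ subject to $\phi(S)\ge r$.

### 2.2 Computational Complexity

The *Steiner $k$-cut* problem asks for a cheapest edge set whose removal leaves at least $k$ components that contain a terminal. The *subset feedback edge set* problem asks for a cheapest edge set that meets every cycle through a special edge.

**Proposition 2.** *On connected graphs, both problems are special cases of (1) with weights in $\{0,1\}$.*

In the first reduction, $\phi(S)$ counts the components that contain a terminal. This function fails to be supermodular already on a two-edge path with terminals at its ends. Moreover, for small $\mu>0$, maximizing $\phi(S)-\mu c(S)$ is the multiway cut problem, which is NP-hard (Dahlhaus et al. 1994).

When every vertex is a terminal we obtain minimum $k$-cut. Manurangsi (2018) proved that, under the Small Set Expansion Hypothesis, this problem is NP-hard to approximate within any constant below 2. Its instances can be made connected by adding edges of negligible cost, which gives the following bound.

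**Theorem 1.** *If the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then no randomized polynomial-time algorithm approximates (1) within a constant less than 2.*

## 3 Pricing Vertex Sets

Imagine sweeping through the weights from light to heavy. Keeping a vertex set $Z$ separated from the rest of the graph requires paying for the edges of $\delta(Z)$ as they appear, and it earns a reward as the sweep advances. The price of $Z$ will be its cost net of earlier rewards, where $Z$ may be assembled from other sets that have earned rewards of their own.

### 3.1 The Discount Operator

A *connectivity function* on a finite set $U$ is a submodular function $N:2^U\to\mathbb Z$ with $N(\emptyset)=0$ and $N(Z)=N(U\setminus Z)$. Such a function is nonnegative. It is also *subadditive* for symmetric differences, because

$$N(X\triangle Y)\le N(X\setminus Y)+N(Y\setminus X)\le N(X)+N(Y).$$

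Its zero sets are closed under complement and intersection. They are thus the unions of the parts of a partition of $U$, and we call these parts the *atoms* of $N$.

**Definition 2 (Discount).** The *discount* of $N$ is the function

$$N^\flat(Z)=\min\Big\{\sum_{a=1}^q (N(Y_a)-1)^+ :\ q\ge 1,\ Z=Y_1\triangle\cdots\triangle Y_q\Big\}. \tag{3}$$

For a submodular $F$ with $F(\emptyset)=0$, let $F^\downarrow(Z)$ be the minimum of $\sum_{Y\in P}(F(Y)-1)$ over partitions $P$ of $Z$ into nonempty parts, with $F^\downarrow(\emptyset)=0$. This is the *Dilworth truncation* of $F-1$. It is submodular, and an optimal partition can be found in polynomial time from an oracle for $F$ (Frank and Tardos 1988; Schrijver 2003, Chapter 48).

**Theorem 2.** *Let $N$ be a connectivity function. On the subsets of each atom $Q$, define*

$$F_1^Q=(N|_Q)^\downarrow,\qquad F_2^Q(Z)=F_1^Q(Q\setminus Z)-F_1^Q(Q),\qquad F_3^Q=(F_2^Q)^\downarrow.$$

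*Then $N^\flat(Z)=\sum_Q F_3^Q(Z\cap Q)$, and $N^\flat$ is a connectivity function. Given an oracle for $N$, the atoms and a minimizer in (3) can be found in polynomial time.*

### 3.2 Price Systems

From here through Section 5.1, the costs are positive integers.

Give each level $M=2c(E)+2$ consecutive *slots*. Number the slots $1,\dots,\tau=\ell M$ in increasing order of level, and let $i(t)$ be the level of slot $t$, with $i(0)=0$. Put

$$E_t=L_{i(t)}\setminus L_{i(t-1)},\qquad d_t(Z)=c(\delta(Z)\cap E_t).$$

Thus the edges of weight $\omega_i$ appear in the first slot of level $i$.

**Definition 3 (Price system).** A *price system* is a pair $\sigma=(A,R)$ of sets of slots, called the *active* slots and the *resets*. Its prices are defined by $\hat N_0=0$, $N_t=\hat N_{t-1}+d_t$, and

$$\hat N_t=\begin{cases}\infty\cdot N_t & t\in R,\\ N_t^\flat & t\in A\setminus R,\\ N_t&\text{otherwise,}\end{cases}$$

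where $\infty\cdot 0=0$.

The number of active slots per unit of weight plays the role of a Lagrange multiplier. A reset rules out every set whose price has not reached zero.

Applying Theorem 2 recursively through oracles would take time exponential in $\tau$. We avoid this by maintaining a matrix that represents $N_t$. This is the only use of randomness in the paper.

**Theorem 3.** *For any price system and any $t$, the sets with finite $N_t$ are the unions of the blocks of a partition of $V$, and $N_t$ is a connectivity function on these blocks. In time polynomial in $n$, $c(E)$, and $\log(1/\xi)$, one can construct these partitions and polynomial-time oracles for $N_1,\dots,N_\tau$, all of which are correct with probability at least $1-\xi$.*

## 4 Attack Plans

### 4.1 From Prices to Attacks

Two systems $\sigma=(A,R)$ and $\sigma'=(A',R')$ form a *nested pair* $(\sigma,\sigma')$ if $A'\subseteq A$ and $R'\supseteq R$. The three operations in Definition 3 are monotone, and $N^\flat\le N\le\infty\cdot N$. Hence the prices of $\sigma$ never exceed those of $\sigma'$. We fix a nested pair for this section, allowing $\sigma=\sigma'$.

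A *token* $x$ of slot $t$ consists of one of the two systems and a set $Z$ with $N_t(Z)<\infty$ in that system. It has *price* $p(x)=N_t(Z)$, *charge* $d(x)=d_t(Z)$, and *vector* $\delta(Z)\cap H_{i(t)}$. It is *free* if $p(x)=0$. Independence, span, and rank of tokens refer to their vectors. Let $\rho_t$ be the rank of the free tokens of $\sigma'$ in slot $t$.

For $t\ge2$, the token has *children* in slot $t-1$ of the same system. If that system applies the discount in slot $t-1$, the children are the sets of a fixed minimizer in (3). Otherwise the only child is the set $Z$ itself.

**Definition 4 (Plan).** A *plan* $\Pi$ assigns to each slot $t$ sets $\mathcal C_t\subseteq\mathcal D_t$ of tokens of that slot. With $\mathcal C_{\tau+1}=\mathcal D_{\tau+1}=\emptyset$, we require:

- **(P1)** $\mathcal D_t\setminus\mathcal C_t$ contains at most one token, called a *spare*.
- **(P2)** Every token of $\mathcal D_t$ is free or is a child of a token of $\mathcal D_{t+1}$.
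- **(P3)** $\mathcal C_t$ is independent, contains at least $\rho_t$ free tokens, and spans the children of all tokens of $\mathcal C_{t+1}$.

The edge set $S(\Pi)$ is the union of the sets $\delta(Z)\cap E_t$ over all slots $t$ and all tokens in $\mathcal D_t$. The *size* of the plan is

$$\|\Pi\|=\sum_{t\in A}\big(|\mathcal D_t|-\rho_t\big).$$

**Proposition 3.** *Every plan satisfies $c(S(\Pi))\le\|\Pi\|$, and $g_{i(t)}(S(\Pi))\ge|\mathcal C_t|$ for every slot $t$.*

Each system has a *standard plan*, built by the following *standard rule*. For $t=\tau,\dots,1$, take a basis of the system's free tokens from among its atoms. Extend it by children of $\mathcal C_{t+1}$ to an independent set that spans all these children, and call the result $\mathcal C_t=\mathcal D_t$. We fix one standard plan for each system. It is a plan for every nested pair containing that system.

### 4.2 Interpolating Between Plans

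The standard plans of two very similar systems can have very different sizes. Spares fill the gap, and resets limit how many spares are needed.

A *window* is an interval of slots $(t_0,t_1]$, where $t_0<t_1$ are consecutive elements of $R\cup\{0,\tau\}$. A plan is *local* if all its spares lie in one window. Standard plans have no spares and are therefore local.

**Theorem 4.** *For every integer $\theta$ between the sizes of the two standard plans of a nested pair, there is a local plan of size $\theta$. Given the price oracles, it can be found in time polynomial in $n$ and $c(E)$.*

## 5 Approximation Algorithms

### 5.1 Choosing the Price Systems

Give the $s$-th slot of level $i$ the *key* $s/\Delta_i$. Sort all slots by key, breaking ties in a fixed way, and let $A_j$ consist of the first $j$ of them, for $0\le j\le\tau$.

A set of slots is *periodic* if it is obtained by listing some $A_j$ in slot order and keeping the positions in one residue class, with modulus at most $\tau+1$. A system $(A_j,R)$ is *periodic* if $R$ is a union of two periodic sets, possibly equal. The number of periodic systems is polynomial in $\tau$, regardless of the magnitude of the weights.

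Let $\eta=n\ell+n+2$.

**Theorem 5.** *Let $S^*$ be a connected attack, and let $\gamma$ be the sum of $\Delta_i$ over the levels with $g_i(S^*)\ge1$. There is a sequence of periodic systems with the following properties.*

1. *The standard plan of the first system removes no edge. The standard plan $\Pi$ of the last system has $\phi(S(\Pi))\ge\phi(S^*)$.*
2. *Any two consecutive systems form, in some order, a nested pair. For this pair there is $\nu>0$ such that every local plan $\Pi$ satisfies*

$$\nu\big(\phi(S(\Pi))-\phi(S^*)\big)\ \ge\ \|\Pi\|-2c(S^*)-\eta, \tag{4}$$

$$\nu\big(\phi(S(\Pi))+\gamma\big)\ \ge\ \|\Pi\|-2. \tag{5}$$

Inequality (4) comes from a cancellation. Suppose that the components created by $S^*$ carry unpaid cost during $\beta$ active slots. Resets can then be placed $\beta+1$ active slots apart without interfering with $S^*$, so the spares lose about $\beta$ in total. On the other hand, the vectors of the components in any slot sum to zero, so one component is redundant. This improves the factor-2 bound by the same $\beta$.

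### 5.2 Approximation Guarantees

For integer costs, the algorithm is as follows.

1. Compute the prices and the standard plan of every periodic system.
2. For every nested pair of periodic systems, and every integer $\theta$ between the sizes of its standard plans, compute a plan as in Theorem 4.
3. Take the edge sets of all these plans, together with $\emptyset$ and $E$, and convert each into a connected attack by Proposition 1. These attacks are the *candidates*.
4. Return a cheapest candidate $S$ with $\mathrm{mst}(S)\ge r$.

General costs are first scaled and rounded. The weights are never rounded, so the target $r$ is met without any loss.

**Theorem 6.** *Let $0<\epsilon\le1$. There is a randomized algorithm, with running time polynomial in the input length and $1/\epsilon$, that always returns a connected attack $S$ with $\mathrm{mst}(S)\ge r$. With probability at least $1-2^{-n}$,*

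$$c(S)\le(2+\epsilon)\,\mathrm{OPT}.$$

*For integer costs, the same holds with ratio 2 in time polynomial in the input length and $c(E)$.*

If disconnection is allowed, an optimal strategy is either a minimum-cost edge cut or an optimal solution of (1). Comparing the output with a minimum cut therefore gives the following result.

**Corollary 1.** *The minimum-cost interdiction problem of Wei et al. (2021), in which edge cuts are feasible, has a randomized polynomial-time $(2+\epsilon)$-approximation.*

The same construction, supplemented by single cuts, also serves an attacker with a hard budget.

**Theorem 7.** *Let $b>0$ be any rational budget and let $0<\epsilon\le1$. There is a randomized algorithm, with running time polynomial in the input length and $1/\epsilon$, that always returns a connected attack $S$ with $c(S)\le b$. With probability at least $1-2^{-n}$, every connected attack $S^*$ with $c(S^*)\le b$ satisfies $\mathrm{mst}(S^*)\le(3+\epsilon)\,\mathrm{mst}(S)$.*

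When $b$ is below the cost of a minimum cut, the ratio $2+\epsilon$ of Luo et al. (2026) is better. Theorem 7 is of interest for the remaining budgets.

## 6 Concluding Remarks

The critical edge set formulation defines a common generalization of several cut and feedback problems. Under the assumptions of Theorem 1, its approximation threshold is 2. Our running times are polynomials of high degree, and we make no claim about practical performance.

We leave three questions open. The first is whether the prices can be computed deterministically, which would derandomize all our algorithms. The second is whether the ratio in Theorem 7 can be lowered to $2+\epsilon$. The third is whether the *increase* $\mathrm{mst}(S)-\underline w_G$ admits a constant ratio over connected attacks under a hard budget.

## A Mathematical Proofs

### Proof of Proposition 1

The sets $Z$ with $\delta(Z)\cap L_i\subseteq S$ are the unions of components of $(V,L_i\setminus S)$. On this space, the kernel of the linear map $Z\mapsto\delta(Z)\cap H_i$ consists of the unions of components of $(V,H_i\cup(L_i\setminus S))$. This proves (2).

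If $S$ is a connected attack, then $g_i(S)=\kappa(L_i\setminus S)-1$. By Kruskal's algorithm, this equals $|T\cap H_i|$ for a minimum spanning tree $T$ of $(V,E\setminus S)$. Since $w(T)=(n-1)\omega_1+\sum_i\Delta_i|T\cap H_i|$, we obtain $\phi(S)=\mathrm{mst}(S)$.

For general $S$, start from $(V,E\setminus S)$ and scan $S$ by nonincreasing weight, restoring each edge that joins two current components. Let $J$ be the set of restored edges. Then $\bar S=S\setminus J$ is a connected attack. Every edge of $J$ is a bridge of $(V,E\setminus\bar S)$, so

$$\kappa(L_i\setminus\bar S)=\kappa(L_i\setminus S)-|J\cap L_i|.$$

Once $S\cap H_i$ has been scanned, there are $\kappa(H_i\cup(L_i\setminus S))$ components, and $|J\cap L_i|$ is this number minus one. By (2), $g_i(\bar S)=g_i(S)$ for all $i$. ∎

### Proof of Proposition 2

With weights in $\{0,1\}$ we have $\phi=g_1$. Removing an edge of weight 1 does not affect $\phi$, so such edges may be given any positive cost.

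For Steiner $k$-cut, give the original edges weight 0, and join a new vertex to every terminal by an edge of weight 1. By (2), $\phi(S)$ is the number of components of the original graph minus $S$ that contain a terminal. Take $r=k-\tfrac12$.

For subset feedback edge set, subdivide each special edge. One half receives weight 1, and the other inherits the cost. All edges other than these first halves receive weight 0. By (2), $\phi(S)\le|H_1|$, with equality exactly when no cycle of $H_1\cup(L_1\setminus S)$ uses an edge of $H_1$. Take $r=|H_1|-\tfrac12$. ∎

### Proof of Theorem 2

If $N(Q)=0$, then subadditivity and submodularity give

$$N(Z)\le N(Z\cap Q)+N(Z\setminus Q)\le N(Z\cap Q)+N(Z\cup Q)\le N(Z).$$

Hence $N(Z)=\sum_Q N(Z\cap Q)$, where $Q$ ranges over the atoms.

Fix an atom $Q$ and drop the superscript. Every nonempty proper subset of $Q$ has $N\ge1$. Therefore $F_1(Q)=-1$, and $F_1(Z)\ge0$ for $Z\ne Q$. It follows that

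$$F_3(Z)=\min_P\sum_{Y\in P}F_1(Q\setminus Y), \tag{6}$$

where $P$ ranges over the partitions of $Z$. In particular $F_3(\emptyset)=F_3(Q)=0$. For a nonempty proper subset $Z$ of $Q$,

$$F_3(Z)\le F_1(Q\setminus Z)\le N(Q\setminus Z)-1=N(Z)-1, \tag{7}$$

where the equality follows from subadditivity and $N(Q)=0$.

The functions $F_1$, $F_2$, and $F_3$ are submodular, and so is $F'(Z)=F_3(Q\setminus Z)$. Both $F_3$ and $F'$ vanish on $\emptyset$, so both are subadditive on disjoint sets. For nonempty $Y$, apply (7) to the parts of an optimal partition for $F_1(Q\setminus Y)$. This gives

$$F'(Y)=F_3(Q\setminus Y)\le F_1(Q\setminus Y).$$

Summing over an optimal partition in (6) yields $F'(Z)\le F_3(Z)$. The same inequality for $Q\setminus Z$ shows that $F'=F_3$.

Consequently $F(Z)=\sum_QF_3^Q(Z\cap Q)$ is a connectivity function. By (7), $F\le(N-1)^+$. Since $F$ is subadditive, $F\le N^\flat$.

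Conversely, take an optimal partition of each $Z\cap Q$ in (6). Write each of its parts $Y$ as $Q\triangle Y_1\triangle\cdots\triangle Y_q$, where $Y_1,\dots,Y_q$ is an optimal partition for $F_1(Q\setminus Y)$. In (3), the set $Q$ contributes zero and each $Y_a$ contributes $N(Y_a)-1$. This expresses $Z$ at total value $F(Z)$, so $N^\flat=F$.

This expression is found by two nested applications of the algorithm for Dilworth truncation. Finally, $u$ and $v$ lie in different atoms exactly when $\min\{N(Z):u\in Z,\ v\notin Z\}=0$, which can be tested by submodular function minimization. ∎

### Proof of Theorem 3

The first assertion follows by induction. Initially the blocks are the singletons. Adding $d_t$ keeps the blocks and preserves connectivity functions, and so does the discount, by Theorem 2. A reset replaces the blocks by the atoms and the function by zero.

For the algorithm we need a formula of Lovász (1977); see also Raz and Wigderson (2019). We include a proof that is valid in every characteristic.

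**Claim 1.** *Let $U_v\subseteq\mathbb F^d$, for $v\in Z$, be nonzero subspaces. Extend scalars to the field $\mathbb F(h_1,\dots,h_d)$ of rational functions, and put $h(x)=\sum_\alpha h_\alpha x_\alpha$ and $U_Y=\sum_{v\in Y}U_v$. Then the space $W=\sum_{v\in Z}(U_v\cap\ker h)$ has dimension $\min_P\sum_{Y\in P}(\dim U_Y-1)$, where $P$ ranges over the partitions of $Z$.*

*Proof.* The form $h$ vanishes on no nonzero vector of $\mathbb F^d$. Hence $W_Y=U_Y\cap\ker h$ has dimension $\dim U_Y-1$, which gives the upper bound on $\dim W$.

Choose $u_v\in U_v$ with $h(u_v)=1$. Partition $Z$ according to the class of $u_v$ modulo $W$, and let $u_Y$ represent the class of the part $Y$. Every $x\in U_Y$ satisfies $x\equiv h(x)u_Y \pmod W$. Thus $W=\sum_YW_Y$, and it remains to show that this sum is direct.

Suppose not, and take a nontrivial relation $\sum_Yx_Y=0$, with $x_Y\in W_Y$, that has the fewest nonzero terms. Apply $\partial=\partial/\partial h_\alpha$ coordinatewise. Since $U_Y$ has a basis over $\mathbb F$, we have $\partial x_Y\in U_Y$. Differentiating $h(x_Y)=0$ gives $h(\partial x_Y)=-(x_Y)_\alpha$. Hence

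$$0=\sum_Y\partial x_Y\equiv-\sum_Y(x_Y)_\alpha\,u_Y\pmod W\qquad\text{for every }\alpha.$$

So $\sum_Yf(u_Y)x_Y=0$ for every linear form $f$ that vanishes on $W$. Choose two parts $Y_1,Y_2$ with nonzero terms, and such an $f$ with $f(u_{Y_1})\ne f(u_{Y_2})$. Then $\sum_Y(f(u_Y)-f(u_{Y_1}))x_Y=0$ is a nontrivial relation with fewer terms, a contradiction. □

A *representation* of a set function $F$ on blocks consists of a matrix over a finite field $\mathbb F$, an assignment of each column to a block that *owns* it, and an integer $\mu_v$ for each block $v$, such that

$$F(Z)=\operatorname{rank}(\text{columns owned by }Z)-\sum_{v\in Z}\mu_v .$$

The zero function has the empty representation. We update representations as follows.

- *Restrictions and sums.* To restrict a function, keep the relevant columns. To add functions, form a block-diagonal matrix and add the vectors $\mu$.

- *Adding an edge $e$ between two blocks.* Create $2c_e$ new coordinates, give each of the two blocks a copy of the corresponding unit vectors, and raise both $\mu_v$ by $c_e$.

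- *Passing from $F$ to $F(Q\setminus\cdot)-F(Q)$.* Replace the row space by its orthogonal complement. By matroid duality, a column set $J$ with complement $\bar J$ now has rank $|J|+\operatorname{rank}(\bar J)-\operatorname{rank}(J\cup\bar J)$, in terms of the old ranks. Replace $\mu_v$ by the number of columns of $v$ minus $\mu_v$.

- *Passing from $F$ to $F^\downarrow$.* Give each block $v$ a new coordinate with unit vector $z_v$, and let $U_v$ be spanned by $z_v$ and the columns of $v$. Replace each column $a$ of $v$ by $h(z_v)a-h(a)z_v$, and raise $\mu_v$ by one. The new columns span $U_v\cap\ker h$, and $\dim U_Y=F(Y)+\sum_{v\in Y}\mu_v$ for the new $\mu$. By Claim 1, they represent $F^\downarrow$ over the function field. Now substitute independent uniform elements of $\mathbb F$ for the $h_\alpha$.

By Theorem 2, these operations suffice to pass from $N_t$ to $N_{t+1}$. There are never more than $4c(E)$ columns, and Gaussian elimination keeps the number of rows within the same bound.

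A substitution cannot raise a rank. It preserves the rank for a given $Z$ unless one particular nonzero minor, of degree at most $4c(E)$, vanishes. There are at most $2n\tau$ truncations, and at most $2^n$ sets $Z$ for each. By the Schwartz–Zippel lemma, the total failure probability is at most $8n\tau c(E)2^n/|\mathbb F|$. A field of characteristic 2 whose elements have polynomially many bits makes this at most $\xi$. ∎

### Proof of Proposition 3

Let $S=S(\Pi)$, and let $a_t$ be 1 for $t\in A$ and 0 otherwise. We extend $p$ and $d$ to sets of tokens by summation.

Since $A'\subseteq A$, each case of Definition 3 shows that a token $x$ of slot $t+1$, in either system, satisfies

$$p(x)-d(x)\ge\sum_{y\text{ child of }x}(p(y)-a_t)^+ .$$

Free tokens contribute nothing to the right-hand side, and $\mathcal D_t$ has at most $|\mathcal D_t|-\rho_t$ tokens that are not free. By (P2), for $1\le t\le\tau$,

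$$p(\mathcal D_{t+1})-d(\mathcal D_{t+1})\ \ge\ \sum_{y\in\mathcal D_t}(p(y)-a_t)^+\ \ge\ p(\mathcal D_t)-a_t(|\mathcal D_t|-\rho_t).$$

Sum these inequalities and use $p(\mathcal D_1)=d(\mathcal D_1)$. This gives $c(S)\le\sum_td(\mathcal D_t)\le\|\Pi\|$.

For the second assertion, we show by induction that the vectors of $\mathcal C_t$ lie in $\mathcal Y_{i(t)}(S)$. Let $Z$ be the set of a token in $\mathcal C_t$, so that $\delta(Z)\cap E_t\subseteq S$. For $t=1$ this suffices, because $E_1=L_1$.

For $t>1$, the vector $\delta(Z)\cap H_{i(t-1)}$ is a sum of vectors of children. By (P3) and induction, it lies in $\mathcal Y_{i(t-1)}(S)$. So there is a set $X$ with

$$\delta(X)\cap L_{i(t-1)}\subseteq S,\qquad \delta(X)\cap H_{i(t-1)}=\delta(Z)\cap H_{i(t-1)}.$$

As $E_t\subseteq H_{i(t-1)}$, we get $\delta(X)\cap E_t=\delta(Z)\cap E_t\subseteq S$. Thus $X$ shows that $\delta(Z)\cap H_{i(t)}\in\mathcal Y_{i(t)}(S)$. Since $\mathcal C_t$ is independent, $g_{i(t)}(S)\ge|\mathcal C_t|$. ∎

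### Proof of Theorem 4

All plans constructed below are local, and we stop as soon as one has size $\theta$. Two plans *straddle* if one has size below $\theta$ and the other has size above $\theta$.

*Choosing the window.* Let $t\in R$. Since $R\subseteq R'$, every child of a token of slot $t+1$ is free, and its set has price zero in $\sigma$. Therefore the set $\mathcal C_t$ of the standard plan of $\sigma$ consists of free tokens and spans all such children. Any choice for the slots above $t$ that obeys (P1)–(P3) can thus be completed by copying the standard plan of $\sigma$ on slots $1,\dots,t$.

For $t\in R\cup\{0,\tau\}$, let $\Pi_t$ follow the standard plan of $\sigma'$ above $t$ and that of $\sigma$ elsewhere. Then $\Pi_0$ and $\Pi_\tau$ are the two standard plans. Hence, unless we have stopped, $\Pi_{t_0}$ and $\Pi_{t_1}$ straddle for some window $(t_0,t_1]$.

*Descending through the window.* For $t=t_1,t_1-1,\dots,t_0$, we maintain two straddling plans $\Pi$ and $\Pi'$ such that:

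- they have the same sets $\mathcal D_u$ for all $u>t$;
- their spares lie in $(t,t_1]$;
- they follow the standard plan of $\sigma$ on slots $1,\dots,t_0$.

For $t=t_1$, take $\Pi_{t_0}$ and $\Pi_{t_1}$. For $t=t_0$ the two plans would have equal sizes, so the procedure must stop before then. It remains to pass from $t>t_0$ to $t-1$.

Let $\mathcal C_t$ and $\mathcal C'_t$ be the sets of the two plans in slot $t$. The *pool* consists of these two sets and all children of the common set $\mathcal D_{t+1}$. Every token in the pool satisfies (P2). Extend $\mathcal C_t$ and $\mathcal C'_t$, one token at a time, to bases $X$ and $X'$ of the pool.

While $X\ne X'$, the symmetric exchange property (Brualdi 1969) gives $x\in X\setminus X'$ and $x'\in X'\setminus X$ such that both $X-x+x'$ and $X'-x'+x$ are bases. One of these two exchanges does not decrease the number of free tokens. Perform that one, which brings the bases closer.

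This yields a sequence $I_0=\mathcal C_t,\dots,I_s=\mathcal C'_t$ of independent subsets of the pool, with $s\ge1$ and repetitions allowed. Each has at least $\rho_t$ free tokens, and each of two consecutive sets has at most one token outside the other. Moreover, each $I_a$ contains $\mathcal C_t$, contains $\mathcal C'_t$, or is a basis of the pool. It therefore spans the children of $\mathcal C_{t+1}$ or those of $\mathcal C'_{t+1}$.

Turn each $I_a$ into a plan as follows. Above slot $t$, copy whichever of $\Pi$ and $\Pi'$ makes (P3) hold. In slot $t$, use $I_a$ with no spare. Continue by the standard rule of $\sigma$ down to slot $t_0+1$, and copy the standard plan of $\sigma$ on the remaining slots. For $I_0$ and $I_s$, use $\Pi$ and $\Pi'$ themselves.

Unless we stop, the plans of some consecutive $I_a$ and $I_{a+1}$ straddle. In both, enlarge $\mathcal D_t$ to $I_a\cup I_{a+1}$ and leave $\mathcal C_t$ unchanged. Conditions (P1)–(P3) still hold, and each size grows by at most one. So either the smaller size becomes $\theta$, or the two plans still straddle and satisfy the invariant for $t-1$.

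Each step builds $O(n)$ plans with at most $n$ tokens per slot, so the procedure takes polynomial time. ∎

### Proof of Theorem 5

Put $B=c(S^*)$. The *clusters* of slot $t$ are the vertex sets of the components of $(V,L_{i(t)}\setminus S^*)$. For $t\ge2$, each is a union of clusters of slot $t-1$.

*Loads.* Fix $j$, and let $a_t$ be the indicator of $t\in A_j$. Define the *load* of a cluster $X$ of slot $t$ to be $\pi^j_t(X)=0$ if $X=V$, and otherwise

$$\pi^j_t(X)=d_t(X)+\sum_{Y\subseteq X}\big(\pi^j_{t-1}(Y)-a_{t-1}\big)^+ .$$

The sum is over the clusters of slot $t-1$, and is empty for $t=1$. Let $q^j_t$ be the number of clusters with positive load. Slot $t$ is *$j$-idle* if $q^j_t=0$. Let $\beta_j$ be the number of slots of $A_j$ that are not $j$-idle. Loads do not increase with $j$, so a $j$-idle slot is also $(j+1)$-idle.

Let $\Psi_t$ be the total load in slot $t$. An edge of $E_t$ between two clusters of slot $t$ belongs to $S^*$. Hence $\Psi_1\le2c(S^*\cap E_1)$, and for $t\ge2$,

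$$\Psi_t\le2c(S^*\cap E_t)+\Psi_{t-1}-a_{t-1}q^j_{t-1}.$$

Also $\Psi_\tau\ge a_\tau q^j_\tau$. Summing gives $\sum_{t\in A_j}q^j_t\le2B$. Therefore $\beta_j\le2B$ and

$$\sum_{t\in A_j}(q^j_t-1)^+\le2B-\beta_j. \tag{8}$$

**Claim 2.** *If all resets of the system $(A_j,R)$ are $j$-idle, then $N_t(X)\le\pi^j_t(X)$ for every cluster $X$ of every slot $t$. The free tokens of slot $t$ then have rank at least $g_{i(t)}(S^*)-(q^j_t-1)^+$.*

*Proof.* We use induction on $t$. The cases $t=1$ and $X=V$ are immediate. Otherwise, write $X$ as the disjoint union of clusters $Y$ of slot $t-1$.

If $t-1\in R$, all these $Y$ have price zero, so $\hat N_{t-1}(X)=0$ by subadditivity. If $t-1\in A_j\setminus R$, apply (3). In the remaining case $a_{t-1}=0$, and subadditivity suffices.

The vectors $\delta(X)\cap H_{i(t)}$ of the clusters span $\mathcal Y_{i(t)}(S^*)$ and sum to zero. Discarding the $q^j_t$ clusters with positive load therefore lowers the rank by at most $(q^j_t-1)^+$. The remaining clusters are free. □

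*The sequence.* List $A_j$ in slot order. Some residue class of positions modulo $\beta_j+1$ contains only $j$-idle slots. Let $R_j$ be the corresponding periodic set. Start from $(A_0,R_0)=(\emptyset,\emptyset)$, and for $j=0,\dots,\tau-1$ take the three steps

$$(A_j,R_j)\ \to\ (A_{j+1},R_j)\ \to\ (A_{j+1},R_j\cup R_{j+1})\ \to\ (A_{j+1},R_{j+1}).$$

Claim 2 applies to every system in this sequence.

*Part 1.* Pair the first system with itself. Its standard plan has size zero, so it removes no edge by Proposition 3. Now pair the last system with itself. Since $M>\beta_\tau$, every level $i$ contains a $\tau$-idle slot $t$. There, Proposition 3 and Claim 2 give $g_i(S(\Pi))\ge|\mathcal C_t|\ge g_i(S^*)$. Hence $\phi(S(\Pi))\ge\phi(S^*)$.

*Part 2.* Each of the three steps gives a nested pair $(\sigma,\sigma')$ with $\sigma=(A,R_{j'})$ and $A=A_{j+1}$. Here $j'=j$ in the first two steps and $j'=j+1$ in the third. In every case, Claim 2 for $\sigma'$ and the monotonicity of loads give

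$$\rho_t\ge g_{i(t)}(S^*)-(q_t^{j'}-1)^+ . \tag{9}$$

Write $\beta=\beta_{j'}$ and $\Gamma(S)=\sum_{t\in A}g_{i(t)}(S)$. The set $A$ has at most one slot outside $A_{j'}$, so (8) and (9) imply

$$\sum_{t\in A}\rho_t\ge\Gamma(S^*)-2B+\beta-n. \tag{10}$$

Every window contains at most $\beta+1$ slots of $A_{j'}$, and hence at most $\beta+2$ slots of $A$. For a local plan $\Pi$ with $S=S(\Pi)$, Proposition 3 therefore gives

$$\Gamma(S)\ \ge\ \sum_{t\in A}|\mathcal C_t|\ \ge\ \|\Pi\|+\sum_{t\in A}\rho_t-\beta-2. \tag{11}$$

Let $\nu$ be the largest key in $A$, and let $s_i$ be the number of slots of $A$ in level $i$. Then $s_i\le\nu\Delta_i$ for all $i$, and $\nu\Delta_i\le s_i+1$ whenever $s_i<M$.

If $s_i=M$, then level $i$ has at least $M-1>2B\ge\beta$ slots in $A_{j'}$. One of them is $j'$-idle, so $g_i(S)\ge g_i(S^*)$ by (9) and Proposition 3. Consequently,

$$\begin{aligned}\nu\big(\phi(S)-\phi(S^*)\big)&=\Gamma(S)-\Gamma(S^*)+\sum_i(\nu\Delta_i-s_i)\big(g_i(S)-g_i(S^*)\big)\\&\ge\Gamma(S)-\Gamma(S^*)-n\ell .\end{aligned}$$

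Substituting (10) and (11) cancels $\beta$ and proves (4).

Finally, a slot that is not idle has a cluster other than $V$. As $S^*$ is a connected attack, the level of that slot has $g_i(S^*)\ge1$. Since $s_i\le\nu\Delta_i$, it follows that $\beta\le\nu\gamma$. The weights are nonnegative, so $\nu\phi(S)\ge\Gamma(S)$, and (11) gives (5). ∎

### Proof of Theorem 6

Choose $\xi$ in Theorem 3 so that all the oracles used are correct with probability at least $1-2^{-n}$. If a subroutine fails or exceeds its time bound, we abandon it. The output is always feasible, because Step 4 checks the candidates and the candidate obtained from $E$ leaves a maximum spanning tree. Assume from now on that the oracles are correct.

Let $S^*$ be optimal for (1). We first show that, for any positive integer costs, some candidate $S$ satisfies

$$\mathrm{mst}(S)\ge r\qquad\text{and}\qquad c(S)\le\theta:=2c(S^*)+\eta. \tag{12}$$

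In the sequence of Theorem 5, the first standard plan has $\phi<r$ and the last has $\phi\ge r$. Take consecutive systems whose standard plans $\Pi^-$ and $\Pi^+$ have $\phi<r$ and $\phi\ge r$, respectively.

By (4), every local plan of size at least $\theta$ has $\phi\ge r$. Thus $\|\Pi^-\|<\theta$. If $\|\Pi^+\|\le\theta$, use $\Pi^+$. Otherwise, use the local plan of size $\theta$ computed in Step 2. In either case, Propositions 1 and 3 give (12).

For integer costs, multiply all costs by $\eta+1$ before running the algorithm. In the original units, (12) becomes $c(S)<2c(S^*)+1$, and so $c(S)\le2c(S^*)$.

For rational costs, try each edge cost as the value of $C=\max_{e\in S^*}c_e$, and run the algorithm with

$$c'_e=\big\lceil\min\{c_e,4mC\}/\zeta\big\rceil,\qquad\text{where }\zeta=\frac{\epsilon C}{2m+\eta}.$$

The total $c'(E)$ is polynomial in $m$ and $1/\epsilon$. For the correct $C$, the candidate in (12) satisfies

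$$\zeta c'(S)\le2c(S^*)+(2m+\eta)\zeta\le(2+\epsilon)c(S^*)\le3mC .$$

Thus $S$ contains no edge of cost above $4mC$, and $c(S)\le\zeta c'(S)\le(2+\epsilon)\mathrm{OPT}$. Return the feasible candidate of least original cost over all runs. ∎

### Proof of Theorem 7

Oracle failures are treated as in the previous proof. Let $S^*$ be an optimal connected attack of cost at most $b$. Set

$$\eta'=2m+\eta+2,\qquad \theta=\lceil2\eta'/\epsilon\rceil+2,\qquad c'_e=\min\{\lceil\theta c_e/b\rceil,\ \theta+1\}.$$

Then $c'(S^*)\le\theta+m$, and $c'(S)\le\theta$ implies $c(S)\le b$.

Compute the candidates for $c'$. In addition, for every level $i$ and every edge $uv\in H_i$, compute a minimum $u$–$v$ cut of $(V,L_i)$ under $c$, and convert it into a candidate by Proposition 1. Return a candidate of cost at most $b$ with the largest tree weight, and call that weight $z$.

We first show that $z\ge\gamma$. If $\gamma>0$, let $i$ be the last level with $g_i(S^*)\ge1$. Then $S^*$ separates the ends of some edge $uv\in H_i$ in $(V,L_i)$. The corresponding minimum cut costs at most $b$ and has $g_{i'}\ge1$ for all $i'\le i$. Its value under $\phi$ is therefore at least $\gamma$.

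Now apply Theorem 5 with the costs $c'$. If the last standard plan has $c'$-cost at most $\theta$, then $z\ge\phi(S^*)$ and we are done. Otherwise, some two consecutive standard plans have $c'$-cost at most $\theta$ and greater than $\theta$, respectively. The latter has size greater than $\theta$, by Proposition 3. If the former has size at least $\theta$, use it. If not, use the local plan of size $\theta$ from Step 2.

In either case we have a local plan of size at least $\theta$ whose candidate respects the budget. Inequality (5) gives $2\nu z\ge\theta-2$, so $\eta'\le\epsilon\nu z$. Adding (4) and (5) gives

$$\nu\big(3z-\phi(S^*)\big)\ \ge\ 2\theta-2c'(S^*)-\eta-2\ \ge\ -\eta'\ \ge\ -\epsilon\nu z .$$

Hence $\mathrm{mst}(S^*)=\phi(S^*)\le(3+\epsilon)z$. ∎

## B Notation Table

| Symbol | Definition |
|---|---|
| $\ell$, $\Delta_i$ | number of levels; weight gap of level $i$ |
| $L_i$, $H_i$ | edges of weight at most $\omega_i$; the other edges |
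| $g_i(S)$, $\phi(S)$ | rank attained by $S$ in level $i$; resulting tree weight |
| $M$, $\tau$, $i(t)$ | slots per level; number of slots; level of slot $t$ |
| $E_t$, $d_t(Z)$ | edges appearing in slot $t$; cost of those in $\delta(Z)$ |
| $N^\flat$, $F^\downarrow$ | discount; Dilworth truncation of $F-1$ |
| $A$, $R$, $N_t$ | active slots; resets; prices in slot $t$ |
| $\rho_t$ | rank of the free tokens of $\sigma'$ in slot $t$ |
| $S(\Pi)$, $\Vert\Pi\Vert$ | edge set and size of a plan |
| $\eta$ | the additive term $n\ell+n+2$ |
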